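# Bayesian learning and convergence to correlated equilibria without independent types

Claude

*Autonomous unpublished manuscript*

**Summary.** Players in a discounted repeated game have private types and different priors. Nyarko (1998) proved that their beliefs approach equilibrium if types are independent and an *ex ante* absolute continuity condition holds. He asked what happens when types are correlated and discount factors are positive. We show that limit points of beliefs are outcomes of subjective correlated equilibria of the realized game, and hence of its extensive-form correlated equilibria. They need not be outcomes of normal-form correlated equilibria, even under a common prior.

The squared equilibrium errors of the first $N$ dates sum to $O(\log N)$ almost surely. With independent types, the best-response errors in Nyarko's theorem are summable. Both rates are sharp. Convergence outside a set of dates of density zero survives when absolute continuity is weakened to subexponential growth of likelihood ratios.

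**JEL Classification Numbers:** C72, C73, D82, D83.

## 1 Introduction

### 1.1 Discussion of main ideas

Suppose that each player of an infinitely repeated game privately observes a type, which determines her payoffs, and then optimizes against her own prior. Do forecasts based on the public history eventually describe an equilibrium of the game with the realized payoffs?

Jordan (1991, 1995) showed that they do if there is a common prior and types are independent. Nyarko (1998, Theorem 3.1) replaced the common prior by an absolute continuity condition, called (GGH), but kept independence. Nyarko (1994) allowed correlated types and obtained correlated equilibria, but only for myopic players. The introduction of Nyarko (1998) leaves two questions open: whether that result extends to positive discount factors, and which notion of correlated equilibrium would then apply.

We answer both. Call a distribution of play a *subjective correlated equilibrium outcome* if each player can explain it by some lottery over repeated-game strategy profiles whose recommendations she is willing to obey. Different players may use different lotteries. Our results are as follows.

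1. With arbitrarily correlated types, beliefs converge to the set of these outcomes. The squared errors accumulate at most logarithmically, with a constant that does not depend on the priors (Theorem 3.1).
2. Absolute continuity can be relaxed. If likelihood ratios grow subexponentially, beliefs converge to that set along dates of density one. The empirical distribution of actual play also converges to it (Theorem 3.1).
3. The equilibrium notion is exact in the following sense: an ergodic law can be the limiting empirical distribution if and only if it is such an outcome. The logarithmic rate is attained (Theorem 3.2).
4. Under Nyarko's own hypotheses, the errors that he shows to vanish have a finite sum. No faster decay holds in general (Theorem 4.1).

The main difficulty is that payoff types may form a continuum and may never be revealed. We condition each player's prior on a small cell of her payoff parameters. The resulting forecast nearly satisfies her incentive constraints after every history. A cell of diameter $\rho$ carries only $O(\log(1/\rho))$ units of information, so this forecast can seldom be far from the unconditional one.

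### 1.2 Example (*coin-tossing with a monitor*)

The following variant of Nyarko's coin-tossing example shows that ordinary correlated equilibrium is the wrong answer. Players A and B have discount factor $\delta\in[1/2,1)$. With probability $1/2$, B is *ordinary* and the payoffs are:

| | LEFT | RIGHT |
|---|---|---|
| **TOP** | 8, 1 | 0, 0 |
| **BOTTOM** | 9, 0 | 1, 1 |

Otherwise B is a *monitor*, whose payoff is always zero. A's payoffs are the same in both cases, and she does not know which case obtains.

At date 0 each player is given an independent infinite sequence of fair coin tosses, which names an action for every date. A monitor also sees A's sequence. Everyone follows his or her own sequence, except that a monitor plays RIGHT forever once A has departed from hers. All of this is described by a common prior.

These strategies are optimal. An ordinary B earns $1/2$ per period whatever he does, and a monitor is indifferent. By conforming, A expects at least 4 at every date. Her first departure gains at most 1. At each later date she faces LEFT with probability $1/4$, and so expects at most 3. Since $\delta/(1-\delta)\ge1$, departing does not pay.

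After every history that occurs, the public forecast is that both players will toss independent fair coins forever. When B is ordinary, no normal-form correlated equilibrium of the realized repeated game has this outcome. Informally, B can discipline A only if he knows what she is supposed to play, and an ordinary B would use that knowledge to match her action. The Appendix gives the proof. □

## 2 The model

### 2.1 Some terminology

The set $I$ of players is finite, with $|I|\ge2$. For a metric space $Y$, $\mathscr P(Y)$ denotes the Borel probability measures on $Y$, with the weak topology. Dropping a player subscript denotes a profile. The total variation distance is $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$. Logarithms are natural.

### 2.2 Actions and strategies

Player $i$ has a finite action set $S_i$, and actions are publicly observed. A play is $s^\infty=(s_1,s_2,\dots)\in S^\infty$. Its first $n$ terms form the history $s^n$, and $H$ is the set of finite histories.

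Let $F_i$ be the set of behavior strategies and $X_i=S_i^H$ the set of pure strategies. Both are compact in the product topology. A profile $f$ induces a law of play $m(f)$, and $f|h$ is its continuation after $h$.

### 2.3 Types and payoffs

Fix $\beta\in(0,1)$. Player $i$'s type $\tau_i$ lies in a Polish space $T_i$. It determines, in a Borel way, her *attribute*
$$\theta_i=(u_i,\delta_i)\in\Theta_i\equiv[0,1]^S\times[0,\beta],$$
which consists of a stage payoff function and a discount factor. Nyarko's compact attribute spaces map into this one after payoffs are rescaled. Put
$$U_i(\theta_i,s^\infty)=(1-\delta_i)\sum_{n\ge1}\delta_i^{\,n-1}u_i(s_n),\qquad V_i(\theta_i,f)=\int U_i(\theta_i,\cdot)\,dm(f).$$

Give $\Theta_i$ the supremum norm, and let $\mathbb B(\theta_i,\rho)$ be the closed ball of radius $\rho$. Set $\kappa=|S|+1$ and $L=3/(1-\beta)$. The weights $(1-\delta)\delta^{n-1}$ sum to one, and their derivatives in $\delta$ have absolute sum at most $2/(1-\delta)$. Hence
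$$|V_i(\theta_i,f)-V_i(\theta_i',f)|\le L|\theta_i-\theta_i'|.\tag{2.1}$$

### 2.4 The priors

Player $i$ has a prior $\mu_i$ on $\Omega=T\times F\times S^\infty$, and $\mu^*$ is the true distribution. Under each of these measures, the law of play given $(\tau,f)$ is $m(f)$. Our only behavioral assumption is the following.

**(R)** For every $i$ and $n\ge0$, $\mu_i$-almost surely, $f_i|s^n$ maximizes
$$g\longmapsto E_{\mu_i}\big[V_i(\theta_i,g,f_{-i}|s^n)\ \big|\ \tau_i,f_i,s^n\big]\quad\text{over } g\in F_i.$$

Nyarko (1998) imposes three conditions on each $\mu_i$, numbered (2.3)–(2.5) in his paper.

- **(N1)** Player $i$'s strategy is optimal given $\tau_i$. If $\delta_i=0$, her action is optimal at each date given $\tau_i$ and the history.
- **(N2)** Given $\tau$, the strategies are independent, and the law of $f_j$ depends only on $\tau_j$.
- **(N3)** The types are independent.

Conditions (N1) and (N2) already imply (R). By (N2), $f_i$ and $f_{-i}$ are independent given $\tau_i$. They remain so given $(\tau_i,s^n)$, because the probability of a history factors across players. Conditioning on $f_i$ therefore changes nothing. For $\delta_i=0$, (R) is then the second clause of (N1). For $\delta_i>0$, it holds because an optimal strategy remains optimal after every history of positive probability.

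Nyarko's condition (GGH) asks that the law of $(\tau_i,s^\infty)$ under $\mu^*$ be absolutely continuous with respect to its law under $\mu_i$, for each $i$. It implies:

**(AC)** For each $i$, the law of $(\theta_i,s^\infty)$ under $\mu^*$ is absolutely continuous with respect to its law under $\mu_i$.

We also use a weaker condition. Let $P$ and $Q^i$ be the laws of play under $\mu^*$ and $\mu_i$. Write $\mu_i(C,h)$ for the $\mu_i$-probability that $i$'s attribute lies in $C$ and play begins with $h$. Along the realized state, define
$$\ell_N(\rho)=\max_{i\in I}\ \log^+\frac{P(s^N)}{\mu_i(\mathbb B(\theta_i,\rho),s^N)}\in[0,\infty].$$

**(SE)** For every $\rho>0$, $\ell_N(\rho)/N\to0$ $\mu^*$-almost surely.

### 2.5 Beliefs about the future

For $\nu\in\mathscr P(S^\infty)$, let $\nu_h$ be the law of continuation play after $h$. It is chosen arbitrarily if $\nu(h)=0$. The forecasts at date $n$ are $P_n=P_{s^n}$ and $Q^i_n=Q^i_{s^n}$. As in the work of Jordan and Nyarko, they are conditioned on the history and not on types.

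Let $\|\nu-\nu'\|_k$ be the total variation distance between the laws of the first $k$ action profiles. The metric
$$d(\nu,\nu')=(1-\beta)\sum_{k\ge1}\beta^{k-1}\|\nu-\nu'\|_k$$
induces the weak topology and is at most $\|\nu-\nu'\|$.

### 2.6 Correlated and subjective correlated equilibria

Fix $\theta$. A *device* is a measure $\pi\in\mathscr P(X)$. It draws a profile $x$ and recommends $x_i$ to player $i$ before play begins. Its outcome is $m(\pi)=\int m(x)\,d\pi$. The most that $i$ can gain by disobeying is
$$r_i(\pi,\theta_i)=\sup_\psi\int\big[V_i(\theta_i,\psi(x_i),x_{-i})-V_i(\theta_i,x)\big]\,d\pi\ \ge0,$$
where $\psi:X_i\to X_i$ ranges over Borel maps. We use four sets of laws of play.

- $\mathrm{ND}(\theta)$ is the set of Nash equilibrium outcomes.
- $\mathrm{CD}(\theta)$ is the set of outcomes $m(\pi)$ with $r_i(\pi,\theta_i)=0$ for all $i$. These are the normal-form correlated equilibrium outcomes (Aumann 1974).
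- $\mathrm{SD}(\theta)$ is the set of $\nu$ such that, for each $i$, some device $\pi_i$ has $m(\pi_i)=\nu$ and $r_i(\pi_i,\theta_i)=0$. These are the *subjective correlated equilibrium outcomes*. The name and the idea are adapted from Kalai and Lehrer (1995).
- $\mathrm{ED}_\varepsilon(\theta)$ is the set of extensive-form correlated $\varepsilon$-equilibrium outcomes (see Forges 1986). These are the outcomes of $\varepsilon$-Nash equilibria when the players receive private messages before every date, generated by a commonly known process that does not depend on play.

We measure departure from $\mathrm{SD}(\theta)$ by
$$\gamma_i(\nu,\theta_i)=\inf_\pi\big[r_i(\pi,\theta_i)+2d(m(\pi),\nu)\big],\qquad\gamma(\nu,\theta)=\max_i\gamma_i(\nu,\theta_i).$$
By (2.1) and the triangle inequality,
$$|\gamma_i(\nu,\theta_i)-\gamma_i(\nu',\theta_i')|\le2d(\nu,\nu')+2L|\theta_i-\theta_i'|.\tag{2.2}$$

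**Proposition 2.1.** *The function $\gamma(\cdot,\theta)$ is convex, and its zero set is $\mathrm{SD}(\theta)$. If $\gamma(\nu,\theta)\le\varepsilon$, then $\nu\in\mathrm{ED}_\varepsilon(\theta)$. In particular,*
$$\mathrm{ND}(\theta)\subseteq\mathrm{CD}(\theta)\subseteq\mathrm{SD}(\theta)\subseteq\mathrm{ED}_0(\theta).$$

## 3 Convergence to correlated equilibria

Let $\theta$ be the realized attribute vector. Define the *equilibrium error* at date $n$ by
$$\varepsilon_n=\gamma(P_n,\theta)+2\max_i d(P_n,Q^i_n).$$
By (2.2), the true forecast and every player's forecast have $\gamma$-value at most $\varepsilon_n$. All of them therefore lie in $\mathrm{ED}_{\varepsilon_n}(\theta)$.

The *empirical distribution* $\hat P_N$ puts mass $1/N$ on each shifted play $(s_{n+1},s_{n+2},\dots)$, for $0\le n<N$. It records the frequencies of all finite blocks of actual play.

**Theorem 3.1.** *Assume (R). There is a constant $K$, depending only on $|I|$, $|S|$ and $\beta$, for which the following statements hold $\mu^*$-almost surely.*

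*(a) With no condition linking $\mu^*$ to the priors, for all sufficiently large $N$ and all $\rho\ge0$,*
$$\sum_{n<N}\varepsilon_n^2\le K\big(\ell_N(\rho)+N\rho^2+\log N\big).\tag{3.1}$$

*(b) Under (AC), and hence under (GGH), $\varepsilon_n\to0$ and $\|P_n-Q^i_n\|\to0$ for every $i$. Every limit point of $(P_n)$ or $(Q^i_n)$ lies in $\mathrm{SD}(\theta)$. For all sufficiently large $N$,*
$$\sum_{n<N}\varepsilon_n^2\le K\log N.\tag{3.2}$$

*(c) Under (SE), which is implied by (AC), $\varepsilon_n\to0$ along a set of dates of density one. Every limit point of $(\hat P_N)$ lies in $\mathrm{SD}(\theta)$.*

The next theorem gives a converse and shows that these conclusions are sharp.

**Theorem 3.2.**

*(a) Let every $\delta_i$ be positive and let $\nu\in\mathrm{SD}(\theta)$. There is a model satisfying (N1), (N2) and (GGH) in which the attribute vector is always $\theta$ and $P=Q^i=\nu$ for all $i$.*

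*(b) There is a model with a common prior $\mu_i=\mu^*$, satisfying (N1) and (N2), in which with probability $1/2$ the forecasts are constant and lie outside $\mathrm{CD}(\theta)$.*

*(c) For any discount factors, there is a model with a common prior $\mu_i=\mu^*$, satisfying (N1) and (N2), in which almost surely*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n<N}\varepsilon_n^2>0.$$

*(d) There is a model satisfying (N1)–(N3) and (SE) in which $\varepsilon_n\ge1/4$ infinitely often. In particular, (SE) is strictly weaker than (AC).*

For positive discount factors, Theorems 3.1 and 3.2(a) give two characterizations. An i.i.d. law is the almost sure limit of beliefs in some model with attribute vector $\theta$ satisfying (R) and (GGH) if and only if it belongs to $\mathrm{SD}(\theta)$. By the ergodic theorem, a stationary ergodic law is the almost sure limit of $\hat P_N$ in some such model if and only if it belongs to $\mathrm{SD}(\theta)$. We do not claim that every nonstationary member of $\mathrm{SD}(\theta)$ occurs as a limit point.

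## 4 Comparison with Nyarko (1998) and Jordan (1995)

Theorem 3.1 weakens Nyarko's hypotheses. We now keep his independence assumptions and strengthen his conclusion.

Under (N2) and (N3), the pairs $(\tau_j,f_j)$ are independent under $\mu_i$. By Kuhn's theorem, the $\mu_i$-distribution of $f_j$ is realization equivalent to a behavior strategy $f^i_j$. Let $f^i=(f^i_j)_{j\in I}$, so that $Q^i=m(f^i)$. Define the *best-response error*
$$e_{in}=\max_{g\in F_i}V_i(\theta_i,g,f^i_{-i}|s^n)-V_i(\theta_i,f^i|s^n).$$

Nyarko's theorem says that forecasts merge and that, in every cluster point of $f^i|s^n$, player $i$ plays a best response. From these two facts he deduces that limit points of beliefs lie in $\mathrm{ND}(\theta)$. By compactness and continuity, the second fact is equivalent to $e_{in}\to0$.

**Theorem 4.1.**

*(a) Under (N1)–(N3),*
$$E_{\mu_i}\sum_{n\ge0}e_{in}\le\frac{|S|+1}{(1-\beta)^2}\Big(1+\log\frac9{1-\beta}\Big).$$
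*If (AC) also holds, then $\sum_ne_{in}<\infty$ for every $i$, $\mu^*$-almost surely.*

*(b) Let $(a_n)_{n\ge0}$ be nonnegative and summable. For any discount factors, there are a constant $c>0$ and a common-prior model satisfying (N1)–(N3) in which, with probability at least $1/4$, one player has $e_{in}\ge ca_n$ for all $n$.*

Under a common prior, the profiles $f^i$ can be taken equal. Part (a) then strengthens Jordan (1995): the continuation of this profile at date $n$ is an $\eta_n$-Nash equilibrium of the realized game, with $\sum_n\eta_n<\infty$. No regularity of the prior or of the game is required.

## 5 Some related literature

Kalai and Lehrer (1993) prove convergence of actual play under an absolute continuity condition. Its type-by-type version is strictly stronger than (GGH), as Nyarko (1998) shows. Kalai and Lehrer (1995) introduce subjective Nash and correlated equilibria in general environments and prove convergence to subjective equilibrium. The self-confirming equilibria of Fudenberg and Levine (1993) are closely related. The additional issue in Nyarko's problem is that forecasts average over a continuum of payoff types, yet must become equilibria for the one payoff vector that is realized. For myopic players, Foster and Vohra (1997) obtain correlated equilibrium, with a converse, from calibrated forecasts.

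Norman (2022) revisits the obstacle to Bayesian learning found by Nachbar (1997). Meulemans et al. (2025) and Kang (2026) prove convergence for other kinds of agents under grain-of-truth assumptions. Our theorems do not require, or assert, that players learn to predict play conditional on the whole type profile.

On rates, Jordan (1992) proves exponential convergence for myopic players when priors are sufficiently uniform and the limit equilibrium is regular. Theorem 4.1 identifies what survives with arbitrary independent priors and discounting. Sandroni and Smorodinsky (1999) study the speed of merging under absolute continuity. Condition (SE) and the density-one conclusion are in the spirit of the almost weak merging results of Lehrer and Smorodinsky (1996).

Several tools in the proofs are borrowed. The use of Hellinger affinities with a union bound is familiar from Barron and Cover (1991). Entropy bounds on forecast errors in repeated games appear in Gossner (2011). Devices that disclose past recommendations and punish at the correlated minmax are standard; see Solan (2001) and, for mediated repeated games, Sugaya and Wolitzky (2017).

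## 6 Conclusion

With correlated types and discounting, Bayesian learning leads to subjective correlated equilibria of the realized game. A mediator who sends messages at every date can implement these outcomes, while one who speaks only at the start sometimes cannot. Independence of types affects the speed of learning as well as its limit. With independence, best-response errors are summable. Without it, even the squared equilibrium errors can have an infinite sum under a common prior.

## Appendix

We use two published limit theorems.

**Theorem (Blackwell and Dubins 1962).** *If $\nu\ll\nu'$ on $S^\infty$, then $\|\nu_{s^n}-\nu'_{s^n}\|\to0$ $\nu$-almost surely.*

**Almost sure central limit theorem (Lacey and Philipp 1990).** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and let $Z$ be standard normal. Almost surely, for every bounded continuous $\chi$,*
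$$\frac1{\log N}\sum_{n=1}^N\frac1n\,\chi\Big(\frac{\xi_1+\dots+\xi_n}{\sqrt n}\Big)\to E\chi(\sigma Z).$$

**Proof of Proposition 2.1.**

*Step 1: convexity and the zero set.* Fix $\pi$ and a Borel map $\psi$. Each coordinate $\psi(\cdot)(h)$ takes finitely many values. It can therefore be approximated in $\pi$-probability by functions of finitely many coordinates of $x_i$. Thus $\psi$ is a limit in probability of continuous maps.

Since $V_i$ is bounded and continuous, the supremum defining $r_i$ may be restricted to continuous $\psi$. So $r_i(\cdot,\theta_i)$ is convex and lower semicontinuous on the compact set $\mathscr P(X)$. The map $\pi\mapsto m(\pi)$ is affine and continuous, and $d$ is jointly convex. It follows that $\gamma_i$ is convex in $\nu$ and that its infimum is attained. Hence the zero set of $\gamma(\cdot,\theta)$ is $\mathrm{SD}(\theta)$.

*Step 2: a lower bound on $\gamma_i$.* By the minimax theorem, we may define
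$$v_i=\min_{\alpha\in\mathscr P(S_{-i})}\max_{a\in S_i}u_i(a,\alpha)=\max_{y\in\mathscr P(S_i)}\min_{s_{-i}}u_i(y,s_{-i}).$$
Let $\alpha^i$ and $y^i$ attain the outer minimum and maximum.

A *departure plan* is a map $\phi:H\times S_i\to S_i\cup\{\text{wait}\}$. Along a play, let $t\le\infty$ be the first date at which $b=\phi(s^{t-1},s_{it})$ is an action. Put
$$w_n=\begin{cases}0,&n<t,\\ u_i(b,s_{-i,n})-u_i(s_n),&n=t,\\ v_i-u_i(s_n),&n>t,\end{cases}\qquad G_i(\nu)=\sup_\phi\ (1-\delta_i)\sum_{n\ge1}\delta_i^{\,n-1}\int w_n\,d\nu.$$
Each $w_n$ depends only on $s^n$ and satisfies $|w_n|\le1$. Since $\|\nu-\nu'\|_n$ is nondecreasing in $n$ and $\delta_i\le\beta$,
$$|G_i(\nu)-G_i(\nu')|\le2(1-\delta_i)\sum_n\delta_i^{\,n-1}\|\nu-\nu'\|_n\le2d(\nu,\nu').$$

Against a device $\pi$, player $i$ can obey before date $t$, play $b$ at date $t$, and use independent draws from $y^i$ afterwards. She then expects at least $v_i$ at each date after $t$. This deviation is a mixture of Borel maps $\psi$, so $G_i(m(\pi))\le r_i(\pi,\theta_i)$. Combining the two inequalities and minimizing over $\pi$ gives $G_i(\nu)\le\gamma_i(\nu,\theta_i)$.

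*Step 3: implementation.* Draw a play $z^\infty$ from $\nu$. Independently, for every $j$ and $n$, draw $p^j_n\in S_{-j}$ from $\alpha^j$. Before date $n$, tell player $i$ her recommendation $z_{in}$, the previous profile $z_{n-1}$ if $n>1$, and her components of $p^j_n$ for $j\ne i$.

The players follow their recommendations until someone departs from them. If $j$ is the first to depart, with ties broken by a fixed order, the others play $p^j_n$ at all later dates. The outcome of these strategies is $\nu$.

Fix a pure deviation by $i$, and condition on all draws $p^j_n$ with $j\ne i$. Her first departure is then described by a plan $\phi$. At each later date she faces a draw from $\alpha^i$ that is independent of her information, so she expects at most $v_i$. Her gain is thus at most $G_i(\nu)\le\gamma(\nu,\theta)$. Mixed deviations are averages of pure ones. Hence $\nu\in\mathrm{ED}_\varepsilon(\theta)$ whenever $\gamma(\nu,\theta)\le\varepsilon$. The other inclusions follow from the definitions and Kuhn's theorem. □

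For each integer $M\ge1$, fix a partition $\mathscr C_M$ of $\Theta_i$ into at most $M^\kappa$ Borel cells of diameter at most $1/M$. Let $C_M(\theta_i)$ be the cell containing $\theta_i$. For a Borel set $C\subseteq\Theta_i$ of positive $\mu_i$-probability, let $Q^{i,C}$ be the law of play under $\mu_i(\cdot\mid\theta_i\in C)$.

**Lemma A.1.** *Assume (R). If $C\subseteq\mathbb B(\vartheta,\rho)$ and $\mu_i(C,h)>0$, then $\gamma_i(Q^{i,C}_h,\vartheta)\le2L\rho$.*

*Proof.* Let $n$ be the length of $h$, and condition $\mu_i$ on $\{\theta_i\in C,\ s^n=h\}$. Given $(\tau,f)$, draw a pure profile $x$ by drawing $x_j(h')$ from $(f_j|h)(h')$, independently over $j$ and $h'$. Let $\pi$ be the law of $x$. Given $(\tau,f)$, the play generated by $x$ has law $m(f|h)$. Therefore $m(\pi)=Q^{i,C}_h$.

Given $(\tau_i,f_i)$, the draw $x_i$ is independent of $(f_{-i},x_{-i})$. So, for any Borel $\psi$, the strategy $\psi(x_i)$ is an independent randomization over the alternatives considered in (R). It follows that
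$$E\big[V_i(\theta_i,\psi(x_i),x_{-i})-V_i(\theta_i,x)\big]\le0.$$
By (2.1), replacing the random $\theta_i\in C$ by $\vartheta$ changes each term by at most $L\rho$. Hence $r_i(\pi,\vartheta)\le2L\rho$. □

**Lemma A.2.** *Let $P,Q\in\mathscr P(S^\infty)$, $N\ge1$ and $t>0$, and put $D=\sum_{n<N}d(P_{s^n},Q_{s^n})^2$. Then*
$$P\Big\{Q(s^N)>0\ \text{ and }\ (1-\beta)D>\log\frac{P(s^N)}{Q(s^N)}+2t+1\Big\}\le e^{-t}.$$

*Proof.* For probability vectors $p$ and $q$, apply the Cauchy–Schwarz inequality to $\sqrt{\min(p,q)}$ and $\sqrt{\max(p,q)}$. This gives
$$\sum_z\sqrt{p(z)q(z)}\le\sqrt{1-\|p-q\|^2}\le e^{-\|p-q\|^2/2}.\tag{A.1}$$

Below, sums over $s^N$ are restricted to histories with $P(s^N)Q(s^N)>0$. For $k\ge1$ and $0\le j<k$, put
$$D_{kj}=\sum_{n<N,\ n\equiv j\ (\mathrm{mod}\ k)}\|P_{s^n}-Q_{s^n}\|_k^2.$$
We claim that
$$\sum_{s^N}\sqrt{P(s^N)Q(s^N)}\ e^{D_{kj}/2}\le e^{1/2}.\tag{A.2}$$

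Cut the dates $1,\dots,N$ after each $n\equiv j\pmod k$. This produces an initial segment, some full blocks of length $k$, and at most one final incomplete block. Factor $P$ and $Q$ into conditional probabilities of these pieces, and sum the pieces out from last to first. The term of $D_{kj}$ attached to a block depends only on the history before that block. The incomplete block contributes a factor of at most $e^{1/2}$. Each full block contributes at most 1, by (A.1), and so does the initial segment. This proves (A.2).

Let $\lambda_{kj}=(1-\beta)^2\beta^{k-1}$ for $0\le j<k$. These weights sum to one. Jensen's inequality for the square gives $(1-\beta)D\le\sum_{k,j}\lambda_{kj}D_{kj}$. Jensen's inequality for the exponential, together with (A.2), then gives
$$\sum_{s^N}\sqrt{P(s^N)Q(s^N)}\ e^{(1-\beta)D/2}\le e^{1/2}.$$
On the event in the lemma, the summand exceeds $e^{t+1/2}P(s^N)$. The result follows. □

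**Proof of Theorem 3.1.**

*(a)* For $N\ge2$, apply Lemma A.2 with $t=(\kappa+2)\log N$ to each $Q^i$, and to each $Q^{i,C}$ with $C\in\mathscr C_N$ of positive $\mu_i$-probability. The exceptional events have total probability at most $2|I|/N^2$. By the Borel–Cantelli lemma, almost surely for all large $N$, every such $Q$ with $Q(s^N)>0$ satisfies
$$(1-\beta)\sum_{n<N}d(P_n,Q_{s^n})^2\le\log\frac{P(s^N)}{Q(s^N)}+(2\kappa+4)\log N+1.\tag{A.3}$$

Fix such a state and such an $N$. Take any $\rho$ with $\ell_N(\rho)<\infty$, since otherwise there is nothing to prove. For each $i$, some cell $C_i\in\mathscr C_N$ meets $\mathbb B(\theta_i,\rho)$ and satisfies
$$\mu_i(C_i,s^N)\ge N^{-\kappa}\mu_i(\mathbb B(\theta_i,\rho),s^N)>0.$$
Both $Q^i(s^N)$ and $Q^{i,C_i}(s^N)$ are at least $\mu_i(C_i,s^N)$. By (A.3), the sums $\sum_{n<N}d(P_n,Q^i_n)^2$ and $\sum_{n<N}d(P_n,Q^{i,C_i}_{s^n})^2$ are therefore at most
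$$\Lambda=\frac{\ell_N(\rho)+(3\kappa+4)\log N+1}{1-\beta}.$$

Since $C_i\subseteq\mathbb B(\theta_i,\rho+1/N)$, Lemma A.1 and (2.2) give, for $n<N$,
$$\varepsilon_n\le2L(\rho+1/N)+2\max_id(P_n,Q^{i,C_i}_{s^n})+2\max_id(P_n,Q^i_n).$$
Squaring and summing,
$$\sum_{n<N}\varepsilon_n^2\le12L^2N(\rho+1/N)^2+24|I|\Lambda.$$
This implies (3.1).

*(b)* For every cell $C$ of positive $\mu_i$-probability, $Q^{i,C}\ll Q^i$. The partitions have countably many cells in all. So the Blackwell–Dubins theorem shows that, $\mu_i$-almost surely,
$$\big\|Q^{i,C_M(\theta_i)}_{s^n}-Q^i_n\big\|\to0\quad\text{for every }M.$$
By Lemma A.1 and (2.2), $\limsup_n\gamma_i(Q^i_n,\theta_i)\le2L/M$ for every $M$. Thus $\gamma_i(Q^i_n,\theta_i)\to0$ $\mu_i$-almost surely. This event is determined by $(\theta_i,s^\infty)$, so by (AC) it has $\mu^*$-probability one.

Condition (AC) also gives $P\ll Q^i$, and hence $\|P_n-Q^i_n\|\to0$ $\mu^*$-almost surely. By (2.2), $\varepsilon_n\to0$. The statement about limit points follows from the continuity of $\gamma$ and Proposition 2.1.

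For the rate, summing over cells and histories shows that
$$\mu_i\big\{\mu_i(C_N(\theta_i),s^N)\le N^{-\kappa-2}Q^i(s^N)\big\}\le N^{-2}.$$
Almost surely under $\mu_i$, only finitely many of these events occur. By (AC), the same holds under $\mu^*$.

The ratio $P(s^N)/Q^i(s^N)$ is a nonnegative $Q^i$-martingale. It has a finite limit $Q^i$-almost surely, and hence $P$-almost surely. Since $C_N(\theta_i)\subseteq\mathbb B(\theta_i,1/N)$, we conclude that, $\mu^*$-almost surely,
$$\ell_N(1/N)\le(\kappa+3)\log N\quad\text{for all large }N.\tag{A.4}$$
Taking $\rho=1/N$ in (3.1) and enlarging $K$ gives (3.2).

*(c)* The function $\ell_N(\rho)$ is nonincreasing in $\rho$, so (A.4) shows that (AC) implies (SE).

Under (SE), divide (3.1) by $N$, let $N\to\infty$, and then let $\rho\to0$ along a sequence. This gives $N^{-1}\sum_{n<N}\varepsilon_n^2\to0$ almost surely. A nonnegative sequence whose averages tend to zero converges to zero along a set of density one.

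Let $\bar P_N=N^{-1}\sum_{n<N}P_n$. By convexity, $\gamma(\bar P_N,\theta)\le N^{-1}\sum_{n<N}\varepsilon_n\to0$. For a block $z\in S^k$, consider the variables
$$\mathbf 1\{(s_{n+1},\dots,s_{n+k})=z\}-P_n(z).$$
Along each residue class of $n$ modulo $k$, they are bounded martingale differences under $P$. Their averages therefore tend to zero almost surely. There are countably many blocks, so $d(\hat P_N,\bar P_N)\to0$ almost surely. By (2.2), $\gamma(\hat P_N,\theta)\to0$, and every limit point of $(\hat P_N)$ lies in $\mathrm{SD}(\theta)$. □

**Proof of Theorem 3.2.**

*(a)* Choose devices $\pi_i$ as in the definition of $\mathrm{SD}(\theta)$. Let $T_j=X_j$, give every type of $j$ the attribute $\theta_j$, and let type $x_j$ play the strategy $x_j$. Let $\mu_i$ draw the type profile from $\pi_i$. Condition (N2) holds because types determine strategies.

To check (N1), fix $g\in X_i$. The types for which $g$ is strictly better than obedience form a $\pi_i$-null set. Otherwise, switching to $g$ on that set would make $r_i(\pi_i,\theta_i)$ positive. Apply this to a countable dense set of strategies $g$. By continuity, almost every type has no profitable pure deviation, and hence no profitable deviation. Since $\delta_i>0$, this is (N1).

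To define $\mu^*$, first draw $s^\infty$ from $\nu$. Then, independently for each $i$, draw $x_i$ from its $\pi_i$-conditional law given that the play is $s^\infty$. Almost surely $x_i(s^{n-1})=s_{in}$ for all $i$ and $n$, so $x$ generates exactly the play $s^\infty$. The pair $(x_i,s^\infty)$ has the same law under $\mu^*$ and $\mu_i$. Thus (GGH) holds and $P=Q^i=\nu$.

*(b)* Use the model of Section 1.2. Dividing its payoffs by 9 puts them in $[0,1]$, but we keep the original units here. The forecasts always equal the uniform i.i.d. law $\nu$. Suppose that B is ordinary and that some normal-form correlated equilibrium $\pi$ has outcome $\nu$.

Fix $n$, and let $q=\pi(s_{An}=\mathrm{TOP}\mid x_B,s^{n-1})$. Player B can obey before date $n$, match A's more likely action at date $n$, and toss fair coins afterwards. His expected payoff is then $E\max(q,1-q)$ at date $n$ and $1/2$ at every other date. Obedience gives $1/2$ at every date. Since $\delta>0$, we must have $q=1/2$ almost surely.

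This holds for every $n$. So, given $x_B$, A's actions are i.i.d. and uniform. In particular, her sequence of actions is independent of $x_B$.

Let $b_n(x_B)$ be the action that $x_B$ takes at date $n$ if A has always played BOTTOM. By independence,
$$\pi(b_n=\mathrm{LEFT})=\nu(s_{Bn}=\mathrm{LEFT}\mid\text{A plays BOTTOM at all dates before }n)=1/2.$$
Always playing BOTTOM therefore gives A the payoff 5, while obedience gives $9/2$. This is a contradiction.

*(c)* The remaining examples use the following game, with a parameter $p\in[0,1]$:
$$u_A(\mathrm{TOP},\mathrm{LEFT})=1,\quad u_A(\mathrm{TOP},\mathrm{RIGHT})=0,\quad u_A(\mathrm{BOTTOM},\cdot)=p,\quad u_B\equiv0.\tag{A.5}$$
Player A can guarantee $p$. Since $P_n\in\mathrm{ED}_{\varepsilon_n}(\theta)$,
$$\varepsilon_n\ge p-\int U_A\,dP_n.\tag{A.6}$$

Let $p$ be uniformly distributed, and let $\tau_A=\tau_B=p$. Player B chooses LEFT with probability $p$, independently at each date. Player A always chooses TOP. Both strategies are optimal.

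If LEFT has occurred $k_n$ times by date $n$, then $P_n$ gives LEFT the probability $p_n=(k_n+1)/(n+2)$ at every future date. By (A.6), $\varepsilon_n\ge(p-p_n)^+$. Also,
$$\sqrt n\,(p-p_n)=\frac{np-k_n}{\sqrt n}+O(n^{-1/2}).$$
The function $\chi(t)=\min(t^+,1)^2$ is bounded and Lipschitz, so
$$\varepsilon_n^2\ge\frac1n\,\chi\Big(\frac{np-k_n}{\sqrt n}\Big)-O(n^{-3/2}).$$
Conditionally on $p\in(0,1)$, the almost sure central limit theorem bounds the lower limit in (c) from below by $E\chi(\sqrt{p(1-p)}\,Z)>0$.

*(d)* Use (A.5) with $p=1/2$, $\delta_A=1/4$, and one type for each player. In truth A always plays TOP, and B plays RIGHT exactly at the dates that are perfect squares. Let $\mu_B=\mu^*$. Player A believes that B tosses a fair coin at square dates and plays LEFT at all other dates.

Conditions (N1)–(N3) hold. Also $\ell_N(\rho)=\lfloor\sqrt N\rfloor\log2$, so (SE) holds. When $n+1$ is a square, A's payoff under $P_n$ is at most $1/4$. By (A.6), $\varepsilon_n\ge1/4$ at these dates. Theorem 3.1(b) shows that (AC) fails. □

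**Proof of Theorem 4.1.**

*(a)* Fix $i$, and write $Q=Q^i$ and $Q^C=Q^{i,C}$. For an attribute $\vartheta$, put
$$W_\vartheta(h)=\max_gV_i(\vartheta,g,f^i_{-i}|h).$$
Let $W_\vartheta(h,a)$ be the same maximum over strategies whose first action is $a$. Set
$$\Delta_\vartheta(h,a)=W_\vartheta(h)-W_\vartheta(h,a)\in[0,1].$$
By (2.1), $\Delta_\vartheta(h,a)$ is $2L$-Lipschitz in $\vartheta$.

By independence, the objective in (R) equals $V_i(\theta_i,g,f^i_{-i}|s^n)$. Consequently,
$$\Delta_{\theta_i}(s^n,s_{i,n+1})=0\quad\text{for all }n,\quad\mu_i\text{-almost surely}.\tag{A.7}$$

Let $e_\vartheta(h)=W_\vartheta(h)-V_i(\vartheta,f^i|h)$, and let $\delta$ be the discount factor in $\vartheta$. When $Q(h)>0$, the Bellman equation gives
$$e_\vartheta(h)=\int\big[\Delta_\vartheta(h,z_{i1})+\delta\,e_\vartheta((h,z_1))\big]\,dQ_h(z^\infty).$$
Iterate this identity and use $\delta\le\beta$. We obtain
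$$e_{in}\le\sum_{k\ge1}\beta^{k-1}\int_0^1b_{nk}(t)\,dt,\tag{A.8}$$
where
$$b_{nk}(t)=Q_{s^n}\big\{z^k:\Delta_{\theta_i}((s^n,z^{k-1}),z_{ik})>t\big\}.$$
Here $\theta_i$ is held at its realized value.

Fix $k$ and $t\in(0,1)$. Let $M=\lceil2L/t\rceil\le3L/t$, and let $C=C_M(\theta_i)$. If $\Delta_{\theta_i}(h,a)>t$, then $\Delta_\vartheta(h,a)>0$ for every $\vartheta\in C$. By (A.7), the event defining $b_{nk}(t)$ therefore has probability zero under $Q^C_{s^n}$.

Let $J_{nk}$ be the relative entropy of the first $k$ coordinates of $Q^C_{s^n}$ with respect to those of $Q_{s^n}$. The first measure is concentrated on a set to which the second gives probability $1-b_{nk}(t)$. Hence
$$J_{nk}\ge-\log(1-b_{nk}(t))\ge b_{nk}(t).$$

The expectation of $J_{nk}$ under $\mu_i$ is the conditional mutual information of $C$ and $(s_{n+1},\dots,s_{n+k})$ given $s^n$. Writing $\mathrm{Ent}$ for Shannon entropy under $\mu_i$,
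$$E_{\mu_i}J_{nk}=\mathrm{Ent}(C\mid s^n)-\mathrm{Ent}(C\mid s^{n+k}).$$
The sum over $n$ telescopes, so
$$E_{\mu_i}\sum_{n\ge0}b_{nk}(t)\le k\,\mathrm{Ent}(C)\le k\kappa\log(3L/t).$$
Substituting in (A.8),
$$E_{\mu_i}\sum_{n\ge0}e_{in}\le\kappa\sum_{k\ge1}k\beta^{k-1}\int_0^1\log(3L/t)\,dt=\frac{\kappa\,(1+\log(3L))}{(1-\beta)^2}.$$
This is the stated bound. The event $\{\sum_ne_{in}<\infty\}$ is determined by $(\theta_i,s^\infty)$, so under (AC) it has $\mu^*$-probability one.

*(b)* Rescale so that $\sum_na_n\le1/2$, and put $c_n=\sum_{j<n}a_j$. Use the game (A.5), with $p$ uniformly distributed and known only to A. Player B has one type, and plays LEFT at date $n$ with probability $c_n$ whatever the history. Player A plays TOP at date $n$ exactly when $p<c_n$. Conditions (N1)–(N3) hold.

Suppose that $p\ge3/4$, an event of probability $1/4$. Then A always plays BOTTOM, and the public posterior after date $n$ is uniform on $[c_n,1]$. The forecast gives TOP at date $n+1$ the probability
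$$\frac{c_{n+1}-c_n}{1-c_n}\ge a_n.$$
For the realized $p$, that action loses $p-c_{n+1}\ge1/4$ in the current period and does not affect B's later play. Hence $e_{An}\ge(1-\delta_A)a_n/4$ for every $n$. □

## References

1. Aumann, R.: Subjectivity and correlation in randomized strategies. Journal of Mathematical Economics **1**, 67–96 (1974)
2. Barron, A., Cover, T.: Minimum complexity density estimation. IEEE Transactions on Information Theory **37**, 1034–1054 (1991)
3. Blackwell, D., Dubins, L.: Merging of opinions with increasing information. Annals of Mathematical Statistics **33**, 882–886 (1962)
4. Forges, F.: An approach to communication equilibria. Econometrica **54**, 1375–1385 (1986)
5. Foster, D., Vohra, R.: Calibrated learning and correlated equilibrium. Games and Economic Behavior **21**, 40–55 (1997)
6. Fudenberg, D., Levine, D.: Self-confirming equilibrium. Econometrica **61**, 523–545 (1993)
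7. Gossner, O.: Simple bounds on the value of a reputation. Econometrica **79**, 1627–1641 (2011)
8. Jordan, J. S.: Bayesian learning in normal form games. Games and Economic Behavior **3**, 60–81 (1991)
9. Jordan, J. S.: The exponential convergence of Bayesian learning in normal form games. Games and Economic Behavior **4**, 202–217 (1992)
10. Jordan, J. S.: Bayesian learning in repeated games. Games and Economic Behavior **9**, 8–20 (1995)
11. Kalai, E., Lehrer, E.: Rational learning leads to Nash equilibrium. Econometrica **61**, 1019–1045 (1993)
12. Kalai, E., Lehrer, E.: Subjective games and equilibria. Games and Economic Behavior **8**, 123–163 (1995)
13. Kang, E. H.: Reasonably reasoning AI agents can avoid game-theoretic failures in zero-shot, provably. arXiv:2603.18563 (2026)
14. Lacey, M., Philipp, W.: A note on the almost sure central limit theorem. Statistics and Probability Letters **9**, 201–205 (1990)
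15. Lehrer, E., Smorodinsky, R.: Compatible measures and merging. Mathematics of Operations Research **21**, 697–706 (1996)
16. Meulemans, A., Nasser, R., et al.: Embedded universal predictive intelligence: a coherent framework for multi-agent learning. arXiv:2511.22226 (2025)
17. Nachbar, J.: Prediction, optimization, and learning in repeated games. Econometrica **65**, 275–309 (1997)
18. Norman, T.: The possibility of Bayesian learning in repeated games. Games and Economic Behavior **136**, 142–152 (2022)
19. Nyarko, Y.: Bayesian learning leads to correlated equilibria in normal form games. Economic Theory **4**, 821–841 (1994)
20. Nyarko, Y.: Bayesian learning and convergence to Nash equilibria without common priors. Economic Theory **11**, 643–655 (1998)
21. Sandroni, A., Smorodinsky, R.: The speed of rational learning. International Journal of Game Theory **28**, 199–210 (1999)
22. Solan, E.: Characterization of correlated equilibria in stochastic games. International Journal of Game Theory **30**, 259–277 (2001)
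23. Sugaya, T., Wolitzky, A.: Bounding equilibrium payoffs in repeated games with private monitoring. Theoretical Economics **12**, 691–729 (2017)
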